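# Learning Curves of Derivative Based Functional Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency does not explain why curves are often better classified through their derivatives, since the raw curves also yield consistent classifiers. For sampled curves made of a finite dimensional signal and a Gaussian background, and for any linear preprocessing, this paper determines the learning curve of the best inner product based classifier, up to a constant factor in the sample size. It follows that spline derivatives can save a polynomial factor in the number of examples, and that they are an optimal linear preprocessing for a narrow peak of unknown location.

## 1 Introduction

Near infrared spectra are routinely differentiated before they are classified [5]. Rossi and Villa [13] expressed this practice as a change of metric: each sampled curve is multiplied by a matrix derived from smoothing splines, then passed to a multivariate algorithm. They proved that the resulting classifier is consistent. Their matrix is invertible, however, so it leaves the Bayes risk unchanged. As they note in [14], such a theory cannot distinguish the derivatives from the raw curves. It leaves open why derivatives help, by how much, and whether a better algorithm would make them unnecessary.

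Related work treats the choice of a derivative as a testing problem [6], or studies the effect of smoothing on particular classifiers [3]. In multivariate learning, there are lower bounds for all rotation invariant algorithms, or all predictors in the span of the examples, on specially chosen symmetric problems [9, 11, 17]. For general covariances, precise results are known for ridge type classifiers and two Gaussian classes [4, 16]. To compare two preprocessings, one needs matching bounds that hold for every covariance and for a whole class of algorithms.

This paper proves such bounds for the algorithms that use only inner products or distances, which is the class considered in [14]. The labels may depend nonlinearly on the signal. Theorem 1 states that *the best error achievable with $n$ examples is the Bayes risk of the preprocessed curve after addition of white noise*. The noise level is the one at which the background has about $n$ effective dimensions. The constants depend neither on the grid, nor on the background, nor on the preprocessing. A similar threshold is familiar for ridge regression [7]; here it limits every algorithm of the class, even one designed with full knowledge of the distribution.

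As the noise is added after the preprocessing, invertible preprocessings are no longer equivalent. Consider a baseline with spectrum $|j|^{-2s}$ and a peak of width $1/F$ and $L^2$ norm of order $F^{-r}$, where $0<r<s$. The raw curves require at least of the order of $F^{r/s}$ examples. With suitably smoothed derivatives of order $m\ne s-\frac14$, the exact order is $F^{\gamma(m)}$, where

$$\gamma(m)=\left(1-\frac{s-r}{\max(s-m,\,1/4)}\right)_+ . \tag{1}$$

For $m>s-\frac14$, no linear preprocessing chosen without knowing the location of the peak does better (Theorem 2).

Section 2 describes the model. Section 3 studies the information carried by inner products, and Section 4 derives the learning curves.

## 2 Setup and notation

A curve sampled at $t_1,\dots,t_d$ is a random vector $X\in\mathbb R^d$, with label $Y\in\{-1,1\}$. The learning set $S_n=(X_i,Y_i)_{i=1}^n$ consists of independent copies of $(X,Y)$. The error of a classifier is $L(\phi)=\mathbb P(\phi(X)\ne Y\mid S_n)$.

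**Assumption 1.** *We have $X=V\theta+\Xi$, where:*

1. *$V$ is a $d\times q$ matrix, and $(\theta,Y)$ has a law $P$ on $\mathbb R^q\times\{-1,1\}$ with $\kappa:=1+\mathbb E\|\theta\|^2<\infty$;*
2. *either $q=1$ or $\theta$ has a density;*
3. *$\Xi\sim\mathcal N(0,C)$ is independent of $(\theta,Y)$, with $C$ possibly singular.*

In spectrometry this is the Beer–Lambert model. The columns of $V$ are the spectra of $q$ compounds, $\theta$ contains their concentrations, and $\Xi$ gathers the baseline and the measurement errors. Two Gaussian classes with opposite means correspond to $\theta=Y$. The model also covers any centered Gaussian curve whose label depends on it through finitely many linear forms.

A *preprocessing* is any matrix $Q$ with $d$ columns. The one of [13] comes from the smoothing spline

$$\widehat x=\arg\min_{h\in\mathcal H^m}\ \frac1d\sum_{l=1}^d\big(x(t_l)-h(t_l)\big)^2+\lambda\int_0^1h^{(m)}(t)^2\,dt, \tag{2}$$

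where $\mathcal H^m$ is the Sobolev space of order $m$. It is chosen so that $\|Qx\|^2$ equals $\int(\widehat x^{(m)})^2$ plus a term that controls the polynomial part.

An *inner product rule* is a classifier whose output is a measurable function of $Y_1,\dots,Y_n$, of the Gram matrix of $QX_1,\dots,QX_n,QX$, and of an independent random variable. A Gram matrix determines its vectors up to an orthogonal map, so this class contains every orthogonally invariant algorithm. Examples are support vector machines with radial or polynomial kernels, nearest neighbors, partial least squares, and perceptrons trained by gradient descent from isotropic weights [11], with or without cross-validation. Methods that use the coordinates, such as trees, are not included.

We write $R_n(Q)$ for the infimum of $\mathbb E L(\phi)$ over inner product rules, which may be tailored to the distribution. Let $W$ be an independent standard Gaussian vector, and let $c_j$ be the eigenvalues of $QCQ^T$. For $\rho>0$, define

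$$L^*_Q(\rho)=\inf_\phi\mathbb P\big(\phi(QX+\sqrt\rho\,W)\ne Y\big),\qquad N_Q(\rho)=\sum_j\Big(\frac{c_j}{c_j+\rho}\Big)^2 .$$

Our aim is to show that $R_n(Q)$ reaches the level $L_Q^*(\rho)$ when $n$ is of order $1+N_Q(\rho)$. There are two steps. With fewer examples, part of the signal can be erased from the new curve almost without changing the law of the inner products. With more examples, the learning set nearly spans the linear forms on which a good classifier depends.

Below, $\mathrm{TV}$ is the total variation distance and $\preceq$ is the usual order on symmetric matrices. The letters $\eta$ and $g$ denote standard Gaussian vectors independent of $(\theta,Y)$.

## 3 Information carried by inner products

The vector $QX$ satisfies Assumption 1 with the same $P$. We therefore take $Q=I$ in this section, fix $\rho$, and write $N=N_I(\rho)$.

### 3.1 Reduction to dimension $q$

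We use the following classical comparison:

$$H_1^TH_1\preceq H_2^TH_2\ \Longrightarrow\ H_1\theta+g\text{ can be simulated from }H_2\theta+\eta. \tag{3}$$

Indeed, $H_1=UH_2$ for a contraction $U$. It suffices to apply $U$ and add independent $\mathcal N(0,I-UU^T)$ noise.

For a positive semidefinite $q\times q$ matrix $J$, let $\ell(J)$ be the Bayes risk of the observation $J^{1/2}\theta+\eta$. By (3), $\ell$ is nonincreasing and

$$L^*_I(\rho)=\ell(J),\qquad J=V^T(C+\rho I)^{-1}V. \tag{4}$$

Multiplying $X$ by a constant and $\rho$ by its square changes neither $J$ nor $N$.

Large eigenvalues of $J$ need a separate treatment. For $B\ge1$, let $J_B$ be obtained from $J$ by capping its eigenvalues at $B$. Write $\theta=\theta^++\theta^-$, where $\theta^+$ is the projection on the eigenspaces of $J$ with eigenvalues above $B$. Let $\ell^B(J)$ be the Bayes risk of the observation $(\theta^+,J^{1/2}\theta^-+\eta)$. Then $\ell^B(J)\le\ell(J)\le\ell(J_B)$.

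**Lemma 1.** *Under Assumption 1, $\sup_J\big(\ell(J_B)-\ell^B(J)\big)\to0$ as $B\to\infty$.*

*Proof.* Suppose that $\theta$ has a density. In the observation that defines $\ell^B(J)$, replace $\theta$ by $\theta+g^+/\sqrt B$, with $g$ independent of $\eta$. By (3), the Bayes risk becomes $\ell(J_B)$. The difference is thus at most $\mathbb E\,\omega(\|g\|/\sqrt B)$, where

$$\omega(t)=\sup_{\|a\|\le t}\mathrm{TV}\big((\theta+a,Y),(\theta,Y)\big).$$

This bound does not involve $J$. It tends to zero because translation is continuous in $L^1$.

Suppose that $q=1$. The difference vanishes if $J\le B$. Otherwise it equals $\ell(B)$ minus the Bayes risk of $(\theta,Y)$. That risk is approached by randomized rules whose probability of answering $1$ is continuous in $\theta$. Apply such a rule to $\theta+\eta/\sqrt B$ and use dominated convergence. ∎

### 3.2 What a small learning set hides

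**Lemma 2.** *Let $\zeta$ be a Gaussian vector with any mean, whose covariance has eigenvalues $1\ge\mu_1\ge\mu_2\ge\cdots$.*

1. *If $\sum_j\mu_j>2$, then $\mathbb E\|\zeta\|^{-2}\le(\sum_j\mu_j-2)^{-1}$.*
2. *If $\mu_2>0$, then $\mathrm{TV}(\|\zeta\|^2,\|\zeta\|^2+b)\le|b|\,(2\sum_{j\ge2}\mu_j^2)^{-1/2}$ for every real $b$.*

*Proof.* For $t>0$,

$$\mathbb E e^{-t\|\zeta\|^2}\le\prod_j(1+2t\mu_j)^{-1/2}\le(1+2t)^{-\sum_j\mu_j/2}.$$

Integration over $t$ gives the first claim.

For the second, work in an eigenbasis and complete the eigenvalues with zeros. Split off from coordinate $2j-1$ an independent Gaussian term of variance $\mu_{2j-1}-\mu_{2j}$, and condition on these terms. Then $\|\zeta\|^2$ is a constant plus $\sum_j\mu_{2j}A_j$, where the $A_j$ are independent noncentral chi-square variables with two degrees of freedom. Its variance is at least $4\sum_j\mu_{2j}^2\ge2\sum_{j\ge2}\mu_j^2$.

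The density of $A_j$ is proportional to $e^{-x/2}I_0(\sqrt{ax})$ on $x>0$, for some $a\ge0$. It is log-concave by the product formula $I_0(\sqrt x)=\prod_k(1+x/z_k^2)$, where the $z_k$ are the positive zeros of the Bessel function of order zero. Convolution preserves log-concavity, so the sum has a log-concave density $f$. Such a density is bounded by the inverse of its standard deviation [10, Lemma 5.5]. As $f$ is unimodal, its distance to its translate by $b$ is at most $|b|\sup f$. ∎

The next bound allows more than inner product rules, since the classifier may use the learning set in any way.

**Proposition 1.** *Let $N\ge8n$ and $B\ge1$. Suppose that the output of $\phi$ depends only on $S_n$, on $(\langle X_i,X\rangle)_{i=1}^n$, on $\|X\|^2$ and on an independent variable. Then*

$$\mathbb E L(\phi)\ge\ell^B(J)-16\kappa B\sqrt{n/N}.$$

*Proof.* Rescale so that $\rho=2$, and put $\Delta=2(C+2I)^{-1}V\theta^-$. Writing $\Xi=C^{1/2}g$, we have

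$$X-\Delta=V\theta^++C^{1/2}(H\theta^-+g),\qquad H=C^{1/2}(C+2I)^{-1}V .$$

Since $H^TH\preceq J$, (3) shows that any classifier applied to $X-\Delta$ errs with probability at least $\ell^B(J)$. It remains to bound the effect of replacing $X$ by $X-\Delta$. From (4),

$$V^T\Delta=2J\theta^-,\qquad\|\Delta\|^2\le2B\|\theta\|^2,\qquad\Delta^TC\Delta\le4B\|\theta\|^2. \tag{5}$$

Let $D=C(C+2I)^{-1}$. Then $D\preceq I$, $2D\preceq C$ and $\operatorname{tr}D^2=N$. We can therefore write

$$X=X_0+\xi,\qquad X_i=a_i+\xi_i\quad(0\le i\le n),$$

where $\xi,\xi_0,\dots,\xi_n$ are independent $\mathcal N(0,D)$ vectors, independent of $\theta$, of the $a_i$ and of the labels. Let $Z$ be the matrix with rows $X_0^T,\dots,X_n^T$, and let $\Gamma(x)=(Zx,\|x\|^2)$. Given $Z$, the classifier sees $X$ through a function of $\Gamma(\xi)$. It sees $X-\Delta$ through the same function of $\Gamma(\xi-\Delta)$.

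*The inner products.* We claim that $ZD^{1/2}h=Z\Delta$ almost surely has a solution, and that its solution of least norm satisfies

$$\mathbb E\|h\|\le\sqrt{2/N}\ \mathbb E\|Z\Delta\|. \tag{6}$$

The argument adapts a rotation device from smoothed analysis [15]. Condition on $\theta$, on the $a_i$ and on $z=Z\Delta$. The rows of $ZD^{1/2}$ are then independent Gaussian vectors with common covariance $D(I-\Pi)D$, where $\Pi$ is an orthogonal projector of rank at most one. This remains true after we multiply the system by an orthogonal matrix that sends $z$ to $(\|z\|,0,\dots,0)^T$.

Call the new rows $u_0,\dots,u_n$, and let $\zeta$ be the component of $u_0$ orthogonal to $u_1,\dots,u_n$. Given these last rows, $\zeta$ is Gaussian, and its covariance has norm at most $1$ and trace at least $N-n-1$. Lemma 2 gives $\mathbb E\|\zeta\|^{-2}\le(N-n-3)^{-1}\le2/N$. The solution is $h=\|z\|\zeta/\|\zeta\|^2$, which proves (6).

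*The norm.* Now condition on $(\theta,Y,X_0,S_n)$. This fixes $Z$, $\Delta$ and $h$, while $\xi$ keeps its law. Put $\Delta'=\Delta-D^{1/2}h$. The Gaussian laws of $\xi-\Delta$ and $\xi-\Delta'$ are at distance at most $\|h\|$. Since $Z\Delta'=0$,

$$\Gamma(\xi-\Delta')=(Z\xi,\|\xi\|^2+b),\qquad b=\|\Delta'\|^2-2\langle\Delta',\xi\rangle .$$

Condition further on $Z\xi$ and $\langle\Delta',\xi\rangle$. This fixes $b$ and lowers the covariance of $\xi$ by a matrix of rank at most $n+2$. By interlacing, the new eigenvalues satisfy $2\sum_{j\ge2}\mu_j^2\ge2(N-n-3)\ge N$. By Lemma 2, the shift by $b$ costs at most $|b|/\sqrt N$.

If $\|h\|\le1$, the average of $|b|$ over $\xi$ is at most $\|\Delta'\|^2+2\|\Delta'\|\le(\|\Delta\|+2)^2$. Hence, given $(\theta,Y,X_0,S_n)$,

$$\mathrm{TV}\big(\Gamma(\xi),\Gamma(\xi-\Delta)\big)\le\|h\|+(\|\Delta\|+2)^2/\sqrt N. \tag{7}$$

This also holds, trivially, if $\|h\|>1$.

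*Averaging.* By (5),

$$\mathbb E\big(\|Z\Delta\|^2\mid\theta\big)\le4B^2\|\theta\|^2\big(\|\theta\|^2+(n+1)\kappa\big).$$

Thus $\mathbb E\|Z\Delta\|\le2\kappa B(1+\sqrt{n+1})\le5\kappa B\sqrt n$. Also $\mathbb E(\|\Delta\|+2)^2\le8\kappa B$. With (6), the expectation of (7) is at most $16\kappa B\sqrt{n/N}$. ∎

### 3.3 What a large learning set spans

Let $\Sigma=\mathbb E XX^T$.

**Proposition 2.** *There is a constant $c_P$, depending only on $P$, with the following property. For $0<\delta<1$, with probability at least $1-c_P\delta^{-1}\sqrt{(1+N)/k}$, every $w\in\mathbb R^d$ admits a $\widehat w\in\operatorname{span}(X_1,\dots,X_k)$ such that*

$$(w-\widehat w)^T\Sigma(w-\widehat w)\le\delta\rho\|w\|^2 .$$

*Proof.* Rescale so that $\rho=1$. Put $U=(\Sigma^2+\delta^2I)^{-1/2}\Sigma^{1/2}X$, and define $U_i$ likewise. Then $\mathbb E UU^T=\Sigma^2(\Sigma^2+\delta^2I)^{-1}\preceq I$. As $\Sigma-C$ has rank at most $q$, interlacing gives

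$$\mathbb E\|U\|^2\le q+\sum_j\frac{c_j^2}{c_j^2+\delta^2}\le q+\frac{2N}{\delta^2}.$$

For $\|u\|\le1$, the variable $\langle u,U\rangle$ is the sum of a linear form in $\theta$ and a centered Gaussian variable, both with second moment at most $1$. These linear forms make up a compact subset of $L^2(P)$. By uniform integrability, there is a $b$ depending only on $P$ such that $f(t)=\min(t^2,b^2)$ satisfies

$$\mathbb E f(\langle u,U\rangle)\ge\mathbb E\langle u,U\rangle^2-\tfrac14 .$$

The function $f$ is $2b$-Lipschitz. The symmetrization and contraction inequalities [8] yield

$$\mathbb E\sup_{\|u\|\le1}\Big(\mathbb E f(\langle u,U\rangle)-\frac1k\sum_{i\le k}f(\langle u,U_i\rangle)\Big)\le4b\sqrt{\mathbb E\|U\|^2/k}.$$

The supremum is nonnegative. By Markov's inequality, it is at most $\frac14$ with the announced probability. On that event, $k^{-1}\sum_iU_iU_i^T\succeq\mathbb E UU^T-\frac12I$, that is,

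$$\frac1k\sum_{i\le k}\Sigma^{1/2}X_iX_i^T\Sigma^{1/2}\succeq\tfrac12(\Sigma^2-\delta^2I). \tag{8}$$

Choose $\widehat w$ in the span so that $y=\Sigma^{1/2}(w-\widehat w)$ is orthogonal to all the $\Sigma^{1/2}X_i$. By (8), $\|\Sigma y\|\le\delta\|y\|$, and so $\|\Sigma^{1/2}y\|^2\le\delta\|y\|^2$. Finally,

$$\|y\|^2=\langle y,\Sigma^{1/2}w\rangle\le\sqrt\delta\,\|y\|\,\|w\|. \qquad ∎$$

## 4 Learning curves

### 4.1 Arbitrary preprocessing

We first define a rule $\phi_n^0$ that uses no knowledge of the model. It takes some examples as landmarks, as in [1], and applies structural risk minimization. We make no claim about its computational cost.

For $1\le k\le n/2$ and $T\ge1$, let $\mathcal G_{k,T}$ be the set of all Boolean functions of $T$ tests of the form

$$\sum_{i\le k}\beta_i\langle QX_i,Qx\rangle>\beta_0 .$$

On $p>k$ points, this class induces at most $2^{2^T}(ep/(k+1))^{(k+1)T}$ labelings. Its VC dimension is therefore at most $A_Tk$, where $A_T\ge T$ depends only on $T$.

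Compute empirical errors on the last $n'=\lceil n/2\rceil$ examples. For a class of VC dimension at most $v$, the largest gap between empirical and true errors has expectation at most $c\sqrt{v/n'}$, with $c$ universal [2, Section 3]. The rule $\phi_n^0$ minimizes the empirical error plus the penalty $(c+1)\sqrt{A_Tk/n'}$ over all $k$, $T$ and $\mathcal G_{k,T}$. Ties are broken by a fixed measurable choice of the parameters, so $\phi_n^0$ is an inner product rule.

By the bounded differences inequality, the probability that some gap exceeds its penalty by more than $t$ is at most $\sum_{k,T}e^{-2kT}e^{-2n't^2}\le e^{-2n't^2}$. Hence, for a universal $c'$ and all $k,T$,

$$\mathbb E L(\phi_n^0)\le\mathbb E\inf_{\phi\in\mathcal G_{k,T}}L(\phi)+c'\sqrt{A_Tk/n}. \tag{9}$$

**Theorem 1.** *Under Assumption 1, for every $\varepsilon>0$ there is a constant $K$, depending only on $P$ and $\varepsilon$, such that for all $d,V,C,Q$, all $\rho>0$ and all $n\ge1$:*

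1. *if $n\le N_Q(\rho)/K$, then $R_n(Q)\ge L_Q^*(\rho)-\varepsilon$;*
2. *if $n\ge K(1+N_Q(\rho))$, then $R_n(Q)\le\mathbb E L(\phi_n^0)\le L_Q^*(\rho)+\varepsilon$.*

*Proof.* We may take $Q=I$, and it suffices to obtain a fixed multiple of $\varepsilon$. Choose $B$ so that the supremum in Lemma 1 is at most $\varepsilon$. The first claim follows from Proposition 1 and (4).

For the second, put $G=J_B^{1/2}J^\dagger V^T(C+\rho I)^{-1}$, where $J^\dagger$ is the pseudo-inverse. Then

$$GV=J_B^{1/2},\qquad G(C+\rho I)G^T\preceq I .$$

Each row $w$ of $G$ thus satisfies $\rho\|w\|^2\le1$. Let $\eta_1\sim\mathcal N(0,I-GCG^T)$ be independent of everything else. The vector $O=GX+\eta_1$ has the form $J_B^{1/2}\theta+\eta$, so its Bayes risk is $\ell(J_B)\le\ell(J)+\varepsilon$.

Let $p_\pm$ be the densities of the measures $\mathbb P(O\in\cdot\,,Y=\pm1)$. The function $p_+-p_-$ is $1$-Lipschitz, like the standard Gaussian density. Divide $(-a,a]^q$ into cubes of side $b$. Let $\chi$ answer, on each cube, the sign of $p_+-p_-$ at its center, and answer $1$ outside. Its excess risk is at most

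$$(2a)^qb\sqrt q+(\kappa B+q)/a^2 .$$

Choose $a$ and $b$ to make this at most $\varepsilon$. Then $\chi$ is a Boolean function of $T$ threshold tests on the coordinates, where $T$ depends only on $P$ and $\varepsilon$.

On the event of Proposition 2, replace each row of $G$ by its approximation. This gives a matrix $\widehat G$ with $\mathbb E(\|(\widehat G-G)X\|^2\mid S_n)\le q\delta$. Each coordinate of $O$ has a density bounded by $1$. Distinguishing whether $\|(\widehat G-G)X\|$ exceeds $\delta^{1/3}$, we get

$$\mathbb P\big(\chi(\widehat GX+\eta_1)\ne\chi(O)\mid S_n\big)\le(q+2T)\delta^{1/3}.$$

Choose $\delta$ to make this at most $\varepsilon$. For some fixed value of $\eta_1$, the classifier $x\mapsto\chi(\widehat Gx+\eta_1)$ then has error at most $\ell(J)+3\varepsilon$. It belongs to $\mathcal G_{k,T}$.

Take $k=\lceil K_1(1+N)\rceil$ with $K_1=(c_P/(\delta\varepsilon))^2$. The event of Proposition 2 has probability at least $1-\varepsilon$. If $K$ is large enough, then $k\le n/2$ and the last term of (9) is at most $\varepsilon$. Thus $\mathbb E L(\phi_n^0)\le\ell(J)+5\varepsilon$. ∎

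A fixed mean curve may be added to $X$. The lower bound then still holds for translation invariant rules, such as those based on distances. The upper bound also persists: in Proposition 2 one appends a constant coordinate to $\theta$, and the thresholds absorb the shift of $GX$.

### 4.2 Spline derivatives

Theorem 1 applies to the matrices of [13] on any grid. To obtain closed forms, we now consider periodic curves, and restrict (2) to periodic functions. Let $\langle j\rangle=\max(1,|j|)$.

**Assumption 2.** *The grid is $t_l=l/d$. The vector $\Xi$ consists of the values of a centered stationary periodic Gaussian process, plus independent $\mathcal N(0,\sigma^2)$ errors. The variance of the $j$-th Fourier coefficient of the process lies between two positive multiples of $\langle j\rangle^{-2s}$, with $s>\frac12$.*

For $-d/2<j\le d/2$, put $x_j=d^{-1}\sum_lx(t_l)e^{-2\pi\mathrm ijl/d}$. Summing over aliased frequencies gives

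$$C_j:=\mathbb E|\Xi_j|^2\asymp\langle j\rangle^{-2s}+\sigma^2/d.$$

The least value of $\int(h^{(m)})^2$ among periodic interpolants of $x$ is $\sum_{j\ne0}\omega_j|x_j|^2$, where

$$\omega_j^{-1}=\sum_{k\in\mathbb Z}\big(2\pi(j+kd)\big)^{-2m}\asymp|j|^{-2m}.$$

Smoothing therefore keeps $x_0$ and divides $x_j$ by $1+\lambda\omega_j$. For $m\ge1$ and $0\le\lambda\le1$, the spline preprocessing $Q_{m,\lambda}$ is given by

$$\|Q_{m,\lambda}x\|^2=\Big(\int\widehat x\Big)^2+\int(\widehat x^{(m)})^2=\sum_jM_j|x_j|^2,\qquad M_j\asymp\frac{\langle j\rangle^{2m}}{(1+\lambda\langle j\rangle^{2m})^2}.$$

The value $\lambda=0$ stands for interpolation. The raw curves correspond to $Q_{0,0}$, with $M_j=1$.

For any preprocessing with positive Fourier weights $M_j$, the noise of Theorem 1 replaces $C_j$ by $C_j+\rho/M_j$, and

$$N_Q(\rho)\asymp\sum_j\min(1,C_jM_j/\rho)^2. \tag{10}$$

This explains the effect of derivatives. On the raw curves, a finite learning set acts as a flat noise floor, which covers the small high frequency features. On the derivatives, the floor decreases with the frequency.

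A first consequence is that, without measurement errors, differentiating to an order below $s-\frac14$ costs at most a constant factor, whatever the signal.

**Corollary 1.** *Under Assumptions 1 and 2, let $\sigma=0$ and $0\le m\le m'<s-\frac14$. For every $\varepsilon>0$ there is an integer $K'$, independent of $d$, $V$ and $n$, such that*

$$R_{K'n}(Q_{m',0})\le R_n(Q_{m,0})+\varepsilon .$$

*Proof.* Primes refer to the order $m'$. Let $j_0=K_2n$, with $K_2$ a large constant. If $j_0\le d/2$, take $\rho=j_0^{-2(s-m)}$. Then $N(\rho)\gtrsim j_0$ by (10), so Theorem 1 gives $R_n(Q_{m,0})\ge\ell(J)-\varepsilon$, where $J$ is the matrix (4) of the preprocessed curves. If $j_0>d/2$, take $\rho=0$. The same inequality holds, because $\ell(J)$ is now the Bayes risk of $X$.

Let $\rho'=t\,j_0^{-2(s-m')}$ with $0<t<1$. As $4(s-m')>1$, (10) gives $N'(\rho')\lesssim t^{-2}j_0$. In both cases,

$$\rho'/M_j'\lesssim t\,C_j(\langle j\rangle/j_0)^{2(s-m')}\lesssim t\,(C_j+\rho/M_j).$$

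Hence $J'\succeq J/(1+ct)$ for a constant $c$, and

$$\ell(J')\le\ell(J)+\mathrm{TV}\big(\mathcal N(0,I_q),\mathcal N(0,(1+ct)I_q)\big).$$

Fix $t$ so that the last term is at most $\varepsilon$, and apply the second part of Theorem 1. This proves the claim with $3\varepsilon$ in place of $\varepsilon$. ∎

### 4.3 The gain on a narrow peak

**Assumption 3.** *The label is uniform on $\{-1,1\}$, and $X=Yv+\Xi$. The vector $v$ is obtained by sampling the periodization of $F^{1/2-r}\psi(F(t-t_0))$. Here $\psi$ is a nonzero real Schwartz function, $t_0$ is a grid point, and $0<r<s$. Both $F$ and $d/F$ exceed a sufficiently large constant, and $\sigma^2\le dF^{-2s}$.*

The last condition says that the measurement errors do not dominate the baseline at frequency $F$. The Bayes risk tends to zero as $F\to\infty$, and is the same for all invertible preprocessings.

Fix a target error $\alpha\in(0,\frac12)$, and let $n^*(Q)$ be the least $n\ge1$ such that $R_n(Q)\le\alpha$. The constants below, including that of Assumption 3, may depend on $\alpha,\psi,r,s,m$ and on the constants of Assumption 2. They do not depend on $F,d,\sigma$ or $t_0$.

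**Theorem 2.** *Under Assumptions 2 and 3:*

1. *If the weights $M_j$ are positive and nonincreasing in $|j|$, as for raw or merely smoothed curves, then $n^*(Q)\gtrsim F^{r/s}$. When $\sigma=0$, $n^*(Q_{0,0})\asymp F^{r/s}$.*
2. *If $m\ge1$, $m\ne s-\frac14$ and $\lambda=F^{-2m}$, then $n^*(Q_{m,\lambda})\asymp F^{\gamma(m)}$, with $\gamma$ given by (1).*
3. *For every matrix $Q$, at least half of the locations $t_0$ give $n^*(Q)\gtrsim F^{(1-4(s-r))_+}$. The splines of item 2 attain this order, at all locations, as soon as $m>s-\frac14$.*
4. *If $m>s-\frac14$ and $\sigma=0$, then $n^*(Q_{m,0})\asymp1+\min\big(d,\ d^{1+4(m-s)}F^{4(r-m)}\big)$.*

*All the upper bounds are attained by $\phi_n^0$.*

*Proof.* Here $\theta=Y$, $J$ is a number and $\ell(J)=\mathbb P(\mathcal N(0,1)>\sqrt J)$. By Theorem 1, there are constants $0<J_-<J_+$ such that

$$J(\rho)\le J_-\ \Rightarrow\ n^*\gtrsim1+N(\rho),\qquad J(\rho)\ge J_+\ \Rightarrow\ n^*\lesssim1+N(\rho). \tag{11}$$

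For a preprocessing with Fourier weights,

$$J(\rho)=\sum_j\frac{|v_j|^2}{C_j+\rho/M_j}.$$

Let $\widetilde\psi$ be the Fourier transform of $\psi$. Poisson summation gives $|v_j|=F^{-1/2-r}\big|\sum_k\widetilde\psi((j+kd)/F)\big|$. Hence, for every fixed $p$,

$$|v_j|^2\lesssim F^{-1-2r}(1+|j|/F)^{-p}. \tag{12}$$

Choose an interval $[b_1,b_2]\subset(0,\infty)$ on which $\widetilde\psi$ does not vanish. As $d/F$ is large, $|v_j|^2\asymp F^{-1-2r}$ on the band $b_1F\le j\le b_2F$.

*Lower bound in item 1.* Take $j_0=\lfloor cF^{r/s}\rfloor$ and $\rho=M_{j_0}j_0^{-2s}$, with $c$ small. For $|j|\le j_0$ we have $C_j\gtrsim j_0^{-2s}$ and $C_jM_j\gtrsim\rho$, so $N(\rho)\gtrsim j_0$. For $|j|>j_0$ we have $\rho/M_j\ge j_0^{-2s}$. Thus $J(\rho)\lesssim j_0^{2s}F^{-2r}\le c^{2s}$, and (11) applies.

*Items 2 and 4, and the raw curves.* In these cases $M_j\lesssim\langle j\rangle^{2m}$ everywhere, and $M_j\asymp F^{2m}$ on the band. With $\rho_0=F^{2(m-r)}$, this gives

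$$\min(F^{2(s-r)},1/t)\lesssim J(t\rho_0)\lesssim1/t\qquad(t>0).$$

As $F$ is large, each condition in (11) is met for a constant $t$. Multiplying $\rho$ by a constant changes $N(\rho)$ by a bounded factor. Therefore $n^*\asymp1+N(\rho_0)$.

In item 2,

$$\frac{C_jM_j}{\rho_0}\asymp F^{-2(s-r)}\Big(\frac F{\langle j\rangle}\Big)^{2(s-m)}\qquad(|j|\le F). \tag{13}$$

For $|j|>F$, the ratio is $\lesssim F^{-2(s-r)}(F/|j|)^{2m}$. These frequencies contribute $O(F^{1-4(s-r)})$ to (10).

If $s-m>\frac14$, the right side of (13) equals $(j_1/\langle j\rangle)^{2(s-m)}$, where $j_1=F^{1-(s-r)/(s-m)}$. Since $F^{1-4(s-r)}\le j_1\le F$, we obtain $1+N(\rho_0)\asymp1+j_1$. If $s-m<\frac14$, the sum of the squares of (13) is $O(F^{1-4(s-r)})$. The frequencies $F/2\le|j|\le F$ contribute this order to (10). This proves item 2.

When $\lambda=\sigma=0$, (13) holds at all frequencies. For $m=0$, it gives $1+N(\rho_0)\asymp F^{r/s}$. For $m>s-\frac14$, bound (10) by the number of its terms and by the sum of the squares of (13). This gives the upper bound of item 4, and the frequencies $|j|\ge d/4$ give the lower bound.

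*Item 3.* Put $A=C^{1/2}Q^T(QCQ^T+\rho I)^{-1}QC^{1/2}$. Then

$$\operatorname{tr}A^2=N(\rho),\qquad J(\rho)=\operatorname{tr}\big(A\,C^{-1/2}vv^TC^{-1/2}\big).$$

The average of $C^{-1/2}vv^TC^{-1/2}$ over $t_0$ is circulant, with eigenvalues $|v_j|^2/C_j$. By the Cauchy–Schwarz inequality and (12),

$$\frac1d\sum_{t_0}J(\rho)\le\Big(N(\rho)\sum_j\frac{|v_j|^4}{C_j^2}\Big)^{1/2}\lesssim\big(N(\rho)F^{4(s-r)-1}\big)^{1/2}.$$

For a small constant $c$, this average is at most $J_-/2$ whenever $N(\rho)\le cF^{1-4(s-r)}$. If some $\rho$ gives equality, then $J(\rho)\le J_-$ for at least half of the locations, and (11) concludes.

Otherwise, as $N$ is continuous and vanishes at infinity, the bound holds for all $\rho>0$. Let $\rho\downarrow0$. For at least half of the locations, the Bayes risk of $QX$ is at least $\ell(J_-)>\alpha$, so $n^*(Q)=\infty$. ∎

For example, let $s=3$, $r=2$ and $\sigma=0$, so that the curves belong to $\mathcal H^2$. The raw curves need of the order of $F^{2/3}$ examples, the first derivatives $F^{1/2}$, and the second derivatives a bounded number. No inner product rule on the raw curves can close this gap, and smoothing alone does not reduce it.

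The theorem also goes beyond the setting of [13], where the curves lie in $\mathcal H^m$. The baseline has this regularity only for $m<s-\frac12$. For a faint peak, with $r\ge s-\frac12$, none of these orders is optimal: one should differentiate the spline more times than the curve itself can be differentiated. Smoothing then matters even without measurement errors. By item 4, an interpolating spline of order $m>s-\frac14$ needs an unbounded number of examples as the grid is refined.
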